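# Condition-Free Training of Sparse $L_1$-Regularized Log-Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training a large log-linear model is commonly measured in evaluations of the loss and its gradient. Known bounds on this cost are polynomial in the number of features, the inverse accuracy, or a condition number of the data, even when the $L_1$-regularized solution is very sparse. We show that none of these dependences is necessary. If some minimizer has $s$ non-zero weights and $L_1$ norm at most $R$, a randomized algorithm, Sieved Newton, reaches any accuracy in $s+R$ evaluations times a polylogarithmic factor. The features need only be bounded. We prove that $\Omega(s)$ evaluations are required, so the bound is optimal up to logarithms when $R=O(s)$. We also prove that, even for $s=R=1$, every deterministic algorithm needs exponentially more evaluations, as does every randomized algorithm if the loss is merely smooth and convex. These results concern evaluations only: the other work done by our algorithm is exponential in $s$.

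## 1. Introduction

Logistic regression, maximum entropy models and conditional random fields are often fitted by minimizing

$$f(x)=\ell(x)+r(x),\qquad r(x)=C\|x\|_1, \tag{1}$$

where $\ell$ is the negative log-likelihood. The penalty serves to select a few features out of a great many. Each evaluation of $\ell$ and $\nabla\ell$ requires inference on the whole training set.

Andrew and Gao (2007) introduced the OWL-QN algorithm for this problem. On their task, which had 1.2 million features, evaluations took 97.7% of its running time. They were surprised to find that it solved the $L_1$ problem in half the evaluations that L-BFGS needed for the $L_2$ problem. This raises a basic question. Can the number of evaluations be governed by the size of the model that is finally selected, however many features are offered and however strongly they are correlated?

Existing guarantees do not say so. Gong and Ye (2015) discuss a flaw in the convergence proof of OWL-QN and prove convergence for a modification. Cutting-plane methods need a number of evaluations roughly proportional to the number of features (Nemirovski & Yudin, 1983). Accelerated methods avoid this, but their cost grows as $\varepsilon^{-1/2}$ at accuracy $\varepsilon$ (Nesterov, 2005). Recent work lowers the exponent to $1/3$ for Euclidean-smooth losses on the $L_1$ ball (Ouyang, 2026; Martínez-Rubio et al., 2026; Loginov et al., 2026), and improves the corresponding exponent for matrix games (Karmarkar et al., 2026). These bounds remain polynomial in $1/\varepsilon$. Analyses that obtain fast rates from sparsity assume restricted strong convexity (Agarwal et al., 2012), or strong convexity and a margin in the optimality conditions (Nutini et al., 2019). One nearly duplicated feature can make such constants arbitrarily poor.

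The closest work in spirit is on sketching. Mai et al. (2023) compress a sparse least-squares problem to roughly $s\log n$ rows at constant relative error, where $n$ is the number of features. Pilanci and Wainwright (2017) sketch Newton steps, with a sketch size that depends on restricted eigenvalues in the sparse case. Both approaches multiply the data matrix, or a square root of the Hessian, by a random matrix. Evaluations do not provide that operation.

In this paper we answer the question affirmatively, with no assumption on conditioning, and give lower bounds that show what such a result requires. Our algorithm uses three existing ideas:

- damped Newton steps for losses with stable Hessians (Bach, 2010; Karimireddy et al., 2018);
- counting surviving hypotheses, as in the halving algorithm (Littlestone, 1988);
- filtering a set by its second moments, as in robust estimation (Diakonikolas et al., 2016).

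The new ingredient is a curvature test whose random probes are built from the surviving hypotheses themselves.

### 1.1. Notation

There are $M$ training examples. Example $j$ has a finite set of outcomes, an observed outcome $y_j$, and feature vectors $\Phi_j(y)\in\mathbb R^n$. The loss is

$$\ell(x)=\sum_{j=1}^M\Big(\log\sum_y e^{x^\top\Phi_j(y)}-x^\top\Phi_j(y_j)\Big).$$

We assume $\|\Phi_j(y)-\Phi_j(y')\|_\infty\le1$, as holds for features in $[0,1]$. The number of outcomes is unrestricted. Logistic regression is the case in which each term is $\log(1+e^{-\phi_j^\top x})$ with $\|\phi_j\|_\infty\le1$.

An *evaluation* at $x$ returns $\ell(x)$ and $\nabla\ell(x)$. An algorithm knows the numerical parameters of the problem, but sees the data only through evaluations. Its other computation is not counted.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_0$ for the number of non-zero entries, and $\operatorname{avg}$ for a uniform average. Throughout, $1\le s\le n$, $R\ge1$, $0<\varepsilon,\delta\le\frac12$, and

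$$\Lambda=\log\frac{nMR}{\varepsilon\delta}.$$

## 2. Newton Steps for Log-Linear Losses

Fix a point $x$, and let $g=\nabla\ell(x)$ and $H=\nabla^2\ell(x)$. The error of the linear model of the loss is

$$D(d)=\ell(x+d)-\ell(x)-g^\top d.$$

For log-linear losses this error is tied to the Hessian at the single point $x$:

$$D(d)\ge\frac{d^\top Hd}{2+\|d\|_1}\quad\text{for all }d,\qquad D(d)\le d^\top Hd\quad\text{if }\|d\|_1\le1. \tag{2}$$

We will also use the elementary bounds

$$\|g\|_\infty\le M,\qquad d^\top Hd\le\tfrac M4\|d\|_1^2,\qquad \|\nabla\ell(x+d)-g-Hd\|_\infty\le\tfrac M2\|d\|_1^2. \tag{3}$$

Both displays are proved in Section 6. The last bound lets us approximate a product with $H$ at the price of one evaluation.

By (2), a point with a lower objective value supplies a descent direction of small curvature, and a damped step along any such direction makes progress. The difficulty is to find one. Solving the Newton subproblem can take a number of products with $H$ that grows with its dimension or condition number. We will find a suitable direction without solving that subproblem.

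## 3. Sieved Newton

Let $\mathcal U$ be the set of vectors $u$ with $\|u\|_0\le s$ and $\|u\|_1\le R$ whose entries are integer multiples of $\varepsilon/(2Ms)$. We call its members *hypotheses*. Their number satisfies

$$|\mathcal U|\le\big(n(1+4MRs/\varepsilon)\big)^s,\qquad\text{so}\qquad\log|\mathcal U|=O(s\Lambda).$$

The algorithm runs in phases. Each phase has a target decrease $\Delta$, and maintains a set $V\subseteq\mathcal U$ of hypotheses that might still improve on the current point by $\Delta$.

### 3.1. Choosing directions

As in OWL-QN, we take curvature from the loss alone and treat the regularizer exactly. The decrease predicted for a hypothesis $u$ is

$$a(u)=g^\top(x-u)+r(x)-r(u)=f(x)-f(u)+D(u-x). \tag{4}$$

We discard $u$ if $a(u)<\Delta$. Each remaining hypothesis proposes the direction

$$d_u=\frac{\Delta}{a(u)}(u-x).$$

Put $\rho=2(1+R)\Delta$ and $A=H/\rho$. If $u$ really improves on $x$ by $\Delta$, then (2) and (4) give $d_u^\top Ad_u\le1$. We cannot afford to measure the curvature of every direction. Instead we prune $V$ until its *average* direction has small curvature.

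### 3.2. The sieve

Define

$$\sigma(u)^2=\operatorname*{avg}_{v\in V}(d_u^\top Ad_v)^2,\qquad \beta^2=\operatorname*{avg}_{u\in V}\sigma(u)^2. \tag{5}$$

We will see that the average direction has curvature at most $\beta$, and that a good hypothesis has $\sigma(u)\le\sqrt\beta$. Thus a small $\beta$ permits a step. If $\beta$ is large, a good hypothesis has $\sigma(u)$ far below its root mean square $\beta$, which gives a test for discarding others.

All the values $\sigma(u)$ can be estimated together. A *probe* is a vector

$$\xi=|V|^{-1/2}\sum_{v\in V}\gamma_vd_v,$$

where the $\gamma_v$ are independent standard Gaussians. For every $u$, the number $d_u^\top A\xi$ is then a centered Gaussian with variance $\sigma(u)^2$. We approximate it by

$$\frac{d_u^\top\big(\nabla\ell(x+h\xi)-g\big)}{h\rho},\qquad h=\frac{\rho}{MR\|\xi\|_1^2}, \tag{6}$$

or by zero if $\xi=0$. One evaluation serves every hypothesis.

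A *round* draws $k$ independent probes. Let $\tilde\sigma(u)$ be the root mean square of the $k$ numbers (6), and let $\tilde\beta$ be the root mean square of $\tilde\sigma$ over $V$. Algorithm 1 gives the whole method. Its parameters, whose constants we have not optimized, are

$$\alpha=\frac{2^{-20}}{1+R},\qquad N=\lceil2/\alpha\rceil,\qquad J=\Big\lceil\log_2\frac{2MR}\varepsilon\Big\rceil,$$

$$T_0=\big\lceil J\big(N(J+2)+\log_2|\mathcal U|\big)\big\rceil,\qquad k=\lceil\log_2(4T_0/\delta)\rceil.$$

**Algorithm 1** Sieved Newton

```
x ⇐ 0
for j = 1 to J do                                      (a phase)
    Δ ⇐ MR / 2^j,   V ⇐ 𝒰
    repeat N times
        g ⇐ ∇ℓ(x)
        Delete from V every u with a(u) < Δ, and form the d_u
        while V is not empty do                        (the sieve)
            Draw k probes and compute σ̃ and β̃          (a round)
            if β̃ ≤ 2^15 then leave the sieve
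            Delete from V every u with σ̃(u) > 5·sqrt(β̃)
        end while
        if V is empty then end the phase
        x ⇐ x + α · avg{ d_u : u ∈ V }
    end repeat
end for
return x
```

If round $T_0+1$ is about to begin, the algorithm stops and returns $x$. Note that $V$ is kept from one step to the next within a phase. This is why $s$ and $R$ add, rather than multiply, in our main result.

**Theorem 1.** *For every log-linear loss as in Section 1.1 and every $C\ge0$, Algorithm 1 makes $O\big((s+R)\Lambda^3\big)$ evaluations. With probability at least $1-\delta$, its output satisfies*

$$f(x)\le\min\{f(u):\|u\|_0\le s,\ \|u\|_1\le R\}+\varepsilon.$$

*In particular, if $f$ has a minimizer in this set, then $x$ is within $\varepsilon$ of the global minimum value.*

*For the LASSO loss $\frac12\|Xx-b\|^2$, with $M$ rows and all entries of $X$ and $b$ in $[-1,1]$, a change of parameters gives the same guarantee with $O(s\Lambda^3)$ evaluations.*

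The minimizer need not be unique, and the Hessian may be singular on its support. If no minimizer is sparse, the output still competes with every sparse model of norm at most $R$.

## 4. Lower Bounds

We next ask whether the dependence on $s$, the randomization, or the structure of the loss could be dispensed with. In each case the answer is no. The following bounds allow evaluations at arbitrary points and unlimited computation.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $s$ and all $n\ge s$, the following holds for some $C>0$. Consider logistic regression problems with $M=2s$ that have a minimizer with $\|x\|_0\le s$ and $\|x\|_1\le1$. A randomized algorithm that reaches accuracy $cs^{-4}$ with probability at least $\frac12$ on each of them needs at least $cs$ evaluations.*

**Theorem 3.** *Let $T\ge1$, $n=2T^2$, $M=2T+1$ and $C=1/(1+e)$. For every deterministic algorithm making fewer than $T$ evaluations, there is a logistic regression problem, minimized by a standard basis vector, on which its error is at least $1/(320T^5)$.*

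**Theorem 4.** *For every $n\ge2$ there are a $C>0$ and a family of non-negative convex losses on $\mathbb R^n$ with 1-Lipschitz gradients such that each objective (1) is minimized by a standard basis vector. A randomized algorithm that reaches accuracy $1/(1600n^5)$ with probability at least $\frac12$ on each of them needs at least $3n/16-1/2$ evaluations.*

### 4.1. Comparison

Table 1 collects the results. OWL-QN is deterministic, so Theorem 3 applies to it and to its deterministic successors. On the instances of that theorem they need $T$ evaluations, while Sieved Newton needs $O(\log^3T)$. Theorem 4 shows that convexity and a Lipschitz gradient, the assumptions under which Andrew and Gao work, cannot yield Theorem 1.

Table 1: Worst-case evaluations when some minimizer has $\|x\|_0\le s$ and $\|x\|_1\le R$. In the lower bounds the problem size is polynomial in $1/\varepsilon$.

| Loss | Algorithm | Regime | Evaluations |
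|---|---|---|---|
| Log-linear | randomized | any $s,R$ | $O((s+R)\Lambda^3)$ |
| Log-linear | randomized | $R=1$, $\varepsilon=cs^{-4}$ | $\Omega(s)$ |
| Log-linear | deterministic | $s=R=1$ | $\Omega(\varepsilon^{-1/5})$ |
| Smooth convex | randomized | $s=R=1$ | $\Omega(\varepsilon^{-1/5})$ |

## 5. Conclusions

We have shown that an $L_1$-regularized log-linear model can be trained in a number of evaluations that is, up to logarithms, the number of its non-zero weights plus their total magnitude. When the non-zero weights are bounded on average, this determines the evaluation complexity of high-accuracy training up to logarithms. No deterministic algorithm can match it.

Sieved Newton is not a practical replacement for OWL-QN. It enumerates $e^{O(s\Lambda)}$ hypotheses, and its output need not itself be sparse. We do not know whether the same number of evaluations can be achieved with polynomial computation. We also leave open the best dependence on $R$ when $R$ is much larger than $s$.

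## 6. Appendix: Proof of Convergence

We begin with the facts of Section 2. The argument for (2) is that of Bach (2010).

**Proposition 1.** *Inequalities (2) and (3) hold.*

*Proof.* Let $\varphi(t)=\ell(x+td)$ and $\omega=\|d\|_1>0$. Then $\varphi''$ and $\varphi'''$ are sums over examples of the second and third central moments of $d^\top\Phi_j$ under the model. This variable has range at most $\omega$. Hence $\varphi''\le M\omega^2/4$ and $|\varphi'''|\le\omega\varphi''$.

It follows that $e^{-\omega t}\varphi''(0)\le\varphi''(t)\le e^{\omega t}\varphi''(0)$ for $t\ge0$. Integrating twice,

$$\frac{e^{-\omega}+\omega-1}{\omega^2}\,d^\top Hd\le D(d)\le\frac{e^\omega-\omega-1}{\omega^2}\,d^\top Hd.$$

The right coefficient is at most $e-2$ when $\omega\le1$. The left one is at least $1/(2+\omega)$, because $(2+\omega)e^{-\omega}+\omega-2$ vanishes at zero and is non-decreasing. This gives (2).

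Each example contributes at most 1 in absolute value to a coordinate of the gradient. Its contribution to the second derivative of that coordinate along $d$ is a mixed third central moment, of absolute value at most $\omega^2$. Taylor's theorem completes (3). □

**Proposition 2.** *Let $\bar d=\operatorname{avg}_{u\in V}d_u$. Then $\bar d^\top A\bar d\le\beta$, and $\sigma(u)^2\le\beta\,d_u^\top Ad_u$ for all $u\in V$.*

*Proof.* By Cauchy–Schwarz, $\bar d^\top A\bar d=\operatorname{avg}_{u,v}d_u^\top Ad_v\le\beta$. Next put $z_u=A^{1/2}d_u$ and $B=\operatorname{avg}_vz_vz_v^\top$. Then $\|B\|_F=\beta$, so $\sigma(u)^2=z_u^\top Bz_u\le\beta\|z_u\|^2$. □

**Proposition 3.** *Let $\|P\|_F=1$, let $\gamma^1,\dots,\gamma^k$ be independent standard Gaussian vectors, and let $Y=(\frac1k\sum_i\|P\gamma^i\|^2)^{1/2}$. Then $\Pr(Y\le t)\le(\sqrt e\,t)^k$ for $t>0$, and $\Pr(Y\ge2)\le2^{-k}$.*

*Proof.* If $p_j$ are the singular values of $P$, then for $\lambda>-1$,

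$$\mathbb Ee^{-\lambda\|P\gamma\|^2/2}=\prod_j(1+\lambda p_j^2)^{-1/2}\le(1+\lambda)^{-1/2}.$$

Markov's inequality with $\lambda=t^{-2}$ gives the first bound. With $\lambda=-3/4$ it gives $\Pr(Y\ge2)\le(2e^{-3/2})^k\le2^{-k}$. □

We now turn to the algorithm. Since $a(u)\ge\Delta$, the point $x+d_u$ lies between $x$ and $u$. So every iterate has $\|x\|_1\le R$, and $\|d_u\|_1\le2R$. By (3),

$$\beta\le\max_ud_u^\top Ad_u\le MR^2/\rho\le MR/\Delta\le2^J. \tag{7}$$

Also by (3), the number (6) differs from $d_u^\top A\xi$ by at most 1. Let $\hat\sigma$ and $\hat\beta$ be the estimates that exact products would give. The triangle inequality yields

$$|\tilde\sigma(u)-\hat\sigma(u)|\le1,\qquad|\tilde\beta-\hat\beta|\le1. \tag{8}$$

Fix a minimizer $u^*$ of $f$ over $\mathcal U$. Call a round *accurate* if the following hold, with $\tau=8\sqrt\beta$:

1. $\beta/4\le\hat\beta\le2\beta$;
2. $\hat\sigma(u^*)\le2\sigma(u^*)$, if $u^*\in V$;
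3. $\operatorname{avg}_{u\in V}\sigma(u)^2\,\mathbf 1[\hat\sigma(u)\le\tau]\le32\tau^2$.

**Proposition 4.** *Given the past, a round is accurate with probability at least $1-4\cdot2^{-k}$.*

*Proof.* If $\beta=0$ there is nothing to prove. Otherwise apply Proposition 3 to the matrix with entries $d_u^\top Ad_v/(|V|\beta)$. Since $\sqrt e/4<1/2$, condition 1 fails with probability at most $2\cdot2^{-k}$. The one-dimensional case shows that condition 2 fails with probability at most $2^{-k}$.

In condition 3, hypotheses with $\sigma(u)\le4\tau$ contribute at most $16\tau^2$. For any other hypothesis, since $k\ge2$,

$$\sigma(u)^2\Pr(\hat\sigma(u)\le\tau)\le\sigma(u)^2\Big(\frac{\sqrt e\,\tau}{\sigma(u)}\Big)^k\le16\tau^2\,2^{-k}.$$

By Markov's inequality, these contribute more than $16\tau^2$ with probability at most $2^{-k}$. □

No union bound over hypotheses was taken, which is why so few probes suffice.

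**Proposition 5.** *In an accurate round the following hold.*

*(a) If $\tilde\beta\le2^{15}$, then $\bar d^\top A\bar d\le2^{18}$.*

*(b) If $u^*\in V$ and $d_{u^*}^\top Ad_{u^*}\le1$, then $u^*$ is not deleted.*

*(c) If $\tilde\beta>2^{15}$, then $\beta\ge2^{13}$. If moreover the surviving set $V'$ is non-empty, and $\beta'$ is its value in (5), then*

$$|V'|\,\beta'\le\tfrac12|V|\,\beta.$$

*Proof.* Condition 1 and (8) give $\beta\le4\tilde\beta+4$ and $\tilde\beta\le2\beta+1$. Part (a) follows from Proposition 2.

Deletions occur only when $\tilde\beta>2^{15}$, so assume this from now on. Then $2^{13}\le\beta\le5\tilde\beta$. Under the hypothesis of (b), condition 2 and Proposition 2 give

$$\tilde\sigma(u^*)\le2\sqrt\beta+1\le\sqrt{20\tilde\beta}+1\le5\sqrt{\tilde\beta},$$

so $u^*$ survives.

Every survivor has $\hat\sigma(u)\le5\sqrt{2\beta+1}+1\le\tau$. By condition 3,

$$(|V'|\beta')^2=\sum_{u,v\in V'}(d_u^\top Ad_v)^2\le|V|\sum_{u\in V'}\sigma(u)^2\le2^{11}|V|^2\beta\le\tfrac14(|V|\beta)^2.\qquad\square$$

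**Proposition 6.** *As long as all completed rounds are accurate, a phase starts at most $N(J+2)+\log_2|\mathcal U|$ rounds.*

*Proof.* Suppose one call to the sieve starts $m$ rounds, with sets $V_1\supseteq\dots\supseteq V_m\ne\emptyset$ and values $\beta_1,\dots,\beta_m$. If $m\ge2$, Proposition 5(c) and (7) give

$$|V_m|\le|V_{m-1}|\beta_{m-1}\le2^{-(m-2)}|V_1|\,2^J.$$

Hence $m\le J+2+\log_2(|V_1|/|V_m|)$, which also holds for $m=1$. A phase makes at most $N$ calls. The set $V$ only shrinks during the phase, so the logarithms sum to at most $\log_2|\mathcal U|$. □

**Proposition 7.** *If a phase begins with $f(x)\le f(u^*)+2\Delta$ and all its rounds are accurate, it ends with $f(x)\le f(u^*)+\Delta$.*

*Proof.* The function $q(d)=g^\top d+r(x+d)-r(x)$ is convex, with $q(0)=0$ and $q(u-x)=-a(u)$. Therefore $q(d_u)\le-\Delta$ for each $u\in V$, and $q(\alpha\bar d)\le-\alpha\Delta$.

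Since $\|\alpha\bar d\|_1\le1$, (2) and Proposition 5(a) show that each step satisfies

$$f(x+\alpha\bar d)-f(x)=q(\alpha\bar d)+D(\alpha\bar d)\le-\alpha\Delta+2^{18}\alpha^2\rho=-\alpha\Delta/2.$$

If the phase takes all $N$ steps, it decreases $f$ by at least $\Delta$, as required.

Otherwise $V$ becomes empty, so $u^*$ is deleted at some iterate $x$. Suppose that $f(x)\ge f(u^*)+\Delta$ there. By (4), $a(u^*)\ge\Delta$ and $D(u^*-x)\le a(u^*)$. Thus $u^*$ passes the first test, and (2) gives

$$d_{u^*}^\top Hd_{u^*}\le\frac{\Delta^2}{a(u^*)^2}\,(2+2R)\,a(u^*)\le\rho.$$

By Proposition 5(b) it also survives the sieve, a contradiction. So $f(x)<f(u^*)+\Delta$ at that iterate, and later steps only decrease $f$. □

**Proof of Theorem 1.** By Proposition 4 and the choice of $k$, with probability at least $1-\delta$ none of the first $T_0$ rounds is inaccurate. On this event Proposition 6 shows that round $T_0+1$ is never reached, so all $J$ phases finish.

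Initially $f(0)-f(u^*)\le\ell(0)-\ell(u^*)\le MR$. By Proposition 7 and induction, the output has

$$f(x)\le f(u^*)+2^{-J}MR\le f(u^*)+\varepsilon/2.$$

Take any $u$ with $\|u\|_0\le s$ and $\|u\|_1\le R$, and round its entries toward zero to obtain a hypothesis. This does not increase $r$, and by (3) it increases $\ell$ by at most $\varepsilon/2$. Hence $f(u^*)\le f(u)+\varepsilon/2$.

The number of evaluations is at most $JN+kT_0$. Here $J=O(\Lambda)$, $N=O(R)$, $T_0=O((s+R)\Lambda^2)$ and $k=O(\Lambda)$, which gives the stated bound.

For the LASSO, $D(d)=\frac12d^\top Hd$ for every $d$, and (6) is exact. Also $d^\top Hd\le M\|d\|_1^2$, and $\|\nabla\ell\|_\infty\le2MR$ on the $L_1$ ball of radius $R$. Replace $M$ by $2MR$ in all parameters, and take $\rho=2\Delta$ and $\alpha=2^{-20}$. The bound $\beta\le2^J$ and the remaining arguments still hold, now with $N=O(1)$. □

## 7. Appendix: Proofs of the Lower Bounds

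For a vector $m$, let $Q(m)=\sum_i\log\cosh(m_i/2)$. We will use

$$\log(1+e^{-t})=\log2-\tfrac t2+\log\cosh\tfrac t2,\qquad \tfrac1{10}\min\{\|m\|,\|m\|^2\}\le Q(m)\le\tfrac18\|m\|^2. \tag{9}$$

The bounds follow from $t^2/8-t^4/192\le\log\cosh(t/2)\le t^2/8$, with convexity extending the lower one to $\|m\|>1$.

### 7.1. Dependence on sparsity

The idea that a partly observed Gaussian matrix may still be nearly singular comes from Braverman et al. (2020). We need a version that allows products on both sides. Let $G$ be an $s\times s$ standard Gaussian matrix, and put

$$y=G^{-\top}e_1,\qquad Z=\|G^{-1}\|_F/\sqrt s.$$

**Proposition 8.** *There are constants $p>0$ and $K\ge4$ with the following property. Suppose a deterministic procedure adaptively computes at most $s/4$ products with each of $G$ and $G^\top$. If an event $E$ is determined by the answers and $\Pr(E)\ge\frac12$, then*

$$\Pr\big(E,\ 4\le\|y\|\le K,\ Z\le K\big)\ge p.$$

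*Proof.* The number $1/\|y\|$ is the distance from the first column of $G$ to the span of the others. It is distributed as the absolute value of a standard Gaussian. Hence

$$\Pr(\|y\|\ge t)\le1/t,\qquad\Pr(\|y\|\le2)>\tfrac12. \tag{10}$$

For a fixed matrix $B\ne0$ and a standard Gaussian vector $\xi$, Proposition 3 and the fourth moment give

$$\Pr(\|B\xi\|\le t\|B\|_F)\le2t,\qquad\Pr(\|B\xi\|\ge t\|B\|_F)\le3/t^4. \tag{11}$$

Take $\xi\in\mathbb R^s$ independent of $G$. By rotation invariance, $(Z,\|G^{-\top}\xi\|)$ and $(Z,\|y\|\|\xi\|)$ have the same law. Using (10), (11) and $\Pr(\|\xi\|\le2\sqrt s)\ge\frac34$, we obtain

$$\tfrac12\Pr(Z\ge t)\le\Pr\big(\|y\|\|\xi\|\ge t\sqrt s/4\big)\le4/t, \tag{12}$$

$$\tfrac34\Pr(Z\ge t,\ \|y\|\le4)\le\Pr\big(Z\ge t,\ \|G^{-\top}\xi\|\le8\sqrt s\big)\le\frac8t\cdot\frac{16}t. \tag{13}$$

Now condition on the answers. Let $W$ and $U$ be the spans of the vectors multiplied by $G$ and $G^\top$, respectively. The block of $G$ from $W^\perp$ to $U^\perp$ is still standard Gaussian, and the rest of $G$ is determined. This follows by induction, since each product reveals at most one row or column of the remaining block, in a basis fixed by earlier answers.

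The space $L=(U+GW)^\perp$ has dimension at least $s/2$. For a unit vector $w\in L$, the row $w^\top G$ vanishes on $W$, is standard Gaussian on $W^\perp$, and is independent of $(I-ww^\top)G$. Choose a unit vector $z$ in the kernel of the latter matrix. Then $Gz=(w^\top Gz)w$, and given $z$, the scalar $w^\top Gz$ is a centered Gaussian of variance at most 1. Thus $\|G^{-1}w\|\ge t$ with conditional probability at least $1/(2t)$, for $t\ge1$.

Let $\xi$ now be standard Gaussian in $L$. Its length is independent of its direction, and by (11) it is at least $\sqrt s/6$ with probability at least $\frac12$. So the event $\|G^{-1}\xi\|\ge t^{3/2}\sqrt s$ has conditional probability at least $t^{-3/2}/24$. Given any $G$ with $Z<t$, (11) bounds the probability of this event by $3/t^2$. Consequently

$$\Pr(Z\ge t\mid\text{answers})\ge t^{-3/2}/24-3t^{-2}.$$

Together with (13), this gives $\Pr(E,\|y\|>4)\ge t^{-3/2}/48-173t^{-2}$ for large $t$. Fix $t$ so that the right side is positive, and call it $2p$. By (10) and (12), the choice $K=9/p$ excludes probability at most $p$. □

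**Proof of Theorem 2.** We take $n=s$, since further features can be identically zero. Put

$$\mu=\frac1{10K^3s^2},\qquad\nu=\frac{\sqrt2\,\mu}s,\qquad C=\frac\mu{Ks^2}.$$

Use the $2s$ logistic examples with feature vectors $(\nu e_1\pm G_j)/s$, where the $G_j$ are the rows of $G$. For large $s$, all features lie in $[-1,1]$ except with probability $p/2$. An evaluation can be simulated by one product with $G$ and one with $G^\top$.

Let $m$ be the vector of margins $(\nu x_1\pm(Gx)_j)/s$. By (9),

$$\ell(x)-\ell(0)=-\nu x_1+Q(m),\qquad\|m\|^2=2\big(s\nu^2x_1^2+\|Gx\|^2\big)/s^2.$$

Since $x_1=y^\top Gx$, we have $\nu|x_1|\le\mu\|y\|\|m\|$. When $\|y\|\le K$ we have $\mu\|y\|\le\frac1{10}$, so (9) yields

$$\ell(x)-\ell(0)\ge-\tfrac52\mu^2\|y\|^2\quad\text{for all }x. \tag{14}$$

In that case every minimizer of $f$ satisfies $C\|x\|_1\le\frac52\mu^2K^2$, and hence $\|x\|_1\le1$.

Suppose that $4\le\|y\|\le K$ and $Z\le K$, and let $x^\circ=20\mu s\,G^{-1}y/\|y\|^2$. Then $x_1^\circ=20\mu s$ and $\|Gx^\circ\|\le5\mu s$. It follows that

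$$\nu x_1^\circ\ge28\mu^2,\qquad\|m\|^2\le64\mu^2,\qquad\|x^\circ\|_1\le5K\mu s^2.$$

Therefore $f(x^\circ)\le f(0)-15\mu^2$.

Consider an algorithm that makes at most $s/4$ evaluations, including one at its output $\hat x$, and fix its random seed. Let $E$ be the event $f(\hat x)\ge f(0)-10\mu^2$. It is determined by the answers, and by (10) and (14) it has probability above $\frac12$. By Proposition 8, with probability at least $p/2$ the instance is admissible and the error is at least $5\mu^2$. The same holds after averaging over the seed.

Finally, suppose $T$ evaluations suffice for accuracy $\mu^2$ with probability $\frac12$ on every admissible instance. Run that algorithm $b=\lceil\log_2(4/p)\rceil$ times, cutting each run off at $T$ evaluations, and return the best output. This uses $b(T+1)$ evaluations and fails with probability at most $p/4$ on each admissible instance. Hence $b(T+1)>s/4$. □

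### 7.2. Deterministic algorithms

We adapt the resisting oracle of Nemirovski and Yudin (1983) so that its solution is sparse. The tool is a maximum-volume basis, or barycentric spanner (Awerbuch & Kleinberg, 2004).

**Proof of Theorem 3.** We may assume the algorithm evaluates $x^1,\dots,x^{T-1}$ and outputs $x^T$. Start with $I_0=\{1,\dots,n\}$ and $v^0=\mathbf 1$.

When $x^t$ is announced, form $q_i=(x_i^1,\dots,x_i^t)$ for $i\in I_{t-1}$. Among these vectors choose a basis of their span with maximum volume, and remove its indices from $I_{t-1}$ to get $I_t$. By Cramer's rule, each $q_i$ is a combination of the basis with coefficients in $[-1,1]$.

Set $v^t_i=1$ on $I_t$. On the indices just removed, choose entries of magnitude at most $n$ that cancel $\sum_{i\in I_t}q_i$. Set the other entries to zero. Then $v^t$ is orthogonal to $x^1,\dots,x^t$. At most $T(T+1)/2<n$ indices are ever removed, so $I_T\ne\emptyset$.

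Let $m_t(x)=(v^{t-1}-v^t)^\top x/(2n)$, and define

$$\ell(x)=\log(1+e^{-\mathbf 1^\top x})+\sum_{t=1}^T\Big(\log(1+e^{m_t(x)})+\log(1+e^{-m_t(x)})\Big).$$

All features lie in $[-1,1]$. At $x^t$ we have $m_{t'}=0$ for $t'>t$, so each later pair has value $2\log2$ and zero gradient. The answer at $x^t$ therefore depends only on $v^0,\dots,v^t$, and the construction is consistent.

The convex function $\psi(z)=\log(1+e^{-z})+C|z|$ is minimized at $z=1$. By (9),

$$f(x)\ge\psi(\mathbf 1^\top x)+2T\log2+2Q(m(x)).$$

For $i\in I_T$, the point $e_i$ has $m(e_i)=0$ and attains the least possible value of the right side. So it minimizes $f$.

If $\mathbf 1^\top x^T\le\frac12$, the error is at least $\psi(\frac12)-\psi(1)>0.02$. Otherwise $\sum_tm_t(x^T)=\mathbf 1^\top x^T/(2n)>1/(4n)$, so $\|m(x^T)\|\ge1/(4n\sqrt T)$. By (9) the error is at least $1/(80n^2T)=1/(320T^5)$. □

### 7.3. General smooth losses

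We use a locally smoothed maximum, as do Guzmán and Nemirovski (2015), with random offsets that hide one coordinate.

**Proof of Theorem 4.** For each $i\le n$ and integer $l\ge0$, toss an independent coin $(i,l)$ with heads probability $1/n$. Let $\theta_i$ be the first $l$ that gives heads. For a set $I$ of indices define

$$h_I(x)=\max\Big\{\sum_{i\in I}p_i(x_i-\theta_i)-\tfrac12\|p\|^2:\ p\ge0,\ \sum_{i\in I}p_i\le1\Big\}.$$

This function is non-negative and convex, and its gradient, the maximizing $p$, is 1-Lipschitz. The maximizer has the form $p_i=(x_i-\theta_i-t)_+$, with every $p_i\le1$. So indices whose entries $x_i-\theta_i$ are at least 1 below the largest entry get weight zero. Removing them from $I$ changes neither the value nor the gradient at $x$.

Choose $i^*$ uniformly and independently, let $I$ omit only $i^*$, and put $B=20n^2$. Take $C=1$ and

$$\ell(x)=h_I(x)+\tfrac12(\mathbf 1^\top x-B-1)^2.$$

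Then $f(x)\ge h_I(x)+\frac12(\mathbf 1^\top x-B)^2+B+\frac12$, and $f(Be_{i^*})=B+\frac12$. Thus $Be_{i^*}$ is a minimizer.

A point with error at most $\frac12$ has $\mathbf 1^\top x\ge B-1$, and $x_i\le\theta_i+1$ for all $i\ne i^*$. The sum $\sum_i(\theta_i+1)$ has mean $n^2$, so it is below $8n^2$ with probability at least $\frac78$. In that case $i^*$ is the unique largest coordinate of any such point.

Now fix the algorithm's seed and run it for $T$ evaluations on the reference loss, in which $I$ omits nothing. Call an index *exposed* once its first head has been seen. At a query $x$, give coin $(i,l)$ the level $x_i-l$. If unexposed indices remain, uncover their unseen coins in decreasing order of level until a head appears, say at level $\lambda$. Then uncover their remaining coins with levels in $(\lambda-1,\lambda]$.

There is at most one such remaining coin per index, so a query exposes at most two indices in expectation. Every index still unexposed has $x_i-\theta_i\le\lambda-1$. Hence the answer is determined by the exposed indices, and it is unchanged if an unexposed index is removed from $I$.

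The reference run is independent of $i^*$. With probability at least $1-(2T+1)/n$, the index $i^*$ is neither exposed nor the unique largest coordinate of its output. The true run then coincides with the reference run. So the algorithm succeeds with probability at most $\frac18+(2T+1)/n$, which forces $T\ge3n/16-1/2$.

Finally, replace $f(x)$ by $f(Bx)/((n+1)B^2)$. The loss then has a 1-Lipschitz gradient, $e_{i^*}$ is a minimizer, and the accuracy $\frac12$ becomes at least $1/(1600n^5)$. □
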